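# Homology Inference from Adaptive Samples: Failure of the Weak Local Feature Size and a Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak local feature size of a point on a manifold is its distance to the critical points of the manifold's distance function. It has been proposed as an ideal level to which data can be sparsified. We ask whether a sample at this level determines homology, and show that it does not. For every fixed density and every $m\ge2$, one set of $O(\log m)$ points in $\mathbb R^3$ is a locally uniform sample of smooth closed surfaces of all genera $0,\dots,m$, whose distance functions have the same three critical points. The logarithm is optimal for connected manifolds.

The failure disappears when the distance to the critical points is weighted by the slope of the distance function. The resulting *slope feature size* is at least the local feature size, the weak feature size, and a constant multiple of the lean feature size. A sample that is locally uniform with respect to it, with small universal constants, yields the homology of a smooth closed manifold without any user-supplied scale. Among continuous nondecreasing functions of the slope, the weights that permit inference are exactly those that are at most linear. For a fixed manifold of known dimension and a sufficiently dense input, we also sparsify to this level, in polynomial time for fixed ambient dimension.

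## 1 Introduction

Guarantees for inferring the homology of a space from a sample usually rest on one of two conditions. The first asks for density relative to the *local feature size* $\mathrm{lfs}$, the distance to the medial axis [2, 8]. It lets the density vary, but it spends points on every wrinkle, whether or not the wrinkle affects topology. The second asks for density relative to the *weak feature size* $\mathrm{wfs}$, the smallest critical value of the distance function [7, 9, 10]. It ignores harmless wrinkles, but one small handle forces a fine sample everywhere.

The obvious way to combine the two is to sample according to the distance to the nearest critical point. This is the *weak local feature size* $\mathrm{wlfs}$, and it is listed among the standard feature sizes for adaptive sampling [4]. Dey, Dong and Wang [11] name it, along with $\mathrm{lfs}$, as an ideal target for sparsification. They compute a *lean feature size* $\mathrm{lnfs}$ that lies between the two up to constants, and infer homology from a sample that is locally uniform with respect to it. Their proof, however, uses more than the upper bound by $\mathrm{wlfs}$. This leaves a question that does not seem to have been raised: if the data could be sparsified all the way to $\mathrm{wlfs}$, would the result still determine the homology?

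The answer is no, however small the sampling constant, and even if the critical points are supplied with the sample. We construct surfaces of genera $0,\dots,m$ with the same three critical points and a common uniform sample of size $O(\log m)$ (Theorem 2.3). The obstruction comes from long, slowly tapering gaps between two sheets. Such a gap leads far away from every critical point while remaining thin, so a sample at the level of $\mathrm{wlfs}$ cannot see how it ends.

This suggests charging little for travel along such a gap. We weight the length of a path by the norm of the gradient of the distance function, and call the weighted distance to the critical points the *slope feature size* $\mathrm{sfs}$. On a manifold it satisfies
$$\max\{\mathrm{wfs},\ \mathrm{lfs},\ \tfrac15\mathrm{lnfs}\}\le \mathrm{sfs}\le \mathrm{wlfs},$$
where $\mathrm{lnfs}$ is computed from a sufficiently dense input. A fine enough uniform sample with respect to $\mathrm{sfs}$ determines the homology, with constants independent of all dimensions (Theorems 3.7 and 3.8). Such a sample can be smaller, by an unbounded factor, than any sample that is dense for the maximum on the left. The linear dependence on the gradient cannot be improved (Theorem 4.1).

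Several earlier results go beyond the two basic conditions. The $\mu$-reach theory [6], extended to unequal radii by Kim et al. [13], recovers even the homotopy type, but under a global condition. Cavanna and Sheehy [5] handle samples adaptive to the distance to an arbitrary compact set. They assume a lower bound on the weak feature size in an auxiliary Riemannian metric, whereas our condition involves only the Euclidean distance function. The closest argument to our positive result is [11, Proposition 3.2], which shows that a scaled distance increases along the gradient flow where the gradient is bounded below by a constant. We turn this monotonicity into a definition, which removes the need for any such constant. The weighted metric is analogous to Agmon's [1], and our interleaving follows [9, 11].

## 2 Sampling at the weak local feature size

Throughout, a *closed manifold* is a smooth compact submanifold of $\mathbb R^k$ of positive dimension without boundary. It need not be connected. Homology has coefficients in a field.

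**Distance function, slope, and samples.** Let $X\subset\mathbb R^k$ be compact, let $d_X$ be the distance to $X$, and let $\Pi(y)$ be the set of points of $X$ nearest to $y$. Let $c(y)$ be the point of $\operatorname{conv}\Pi(y)$ nearest to $y$, which is also the center of the smallest ball enclosing $\Pi(y)$. For $y\notin X$, the *gradient* [14] and the *slope* are
$$\nabla(y)=\frac{y-c(y)}{d_X(y)},\qquad g(y)=g_X(y)=|\nabla(y)|\in[0,1].$$
We set $g=1$ on $X$. The *critical set* is $C=\{g=0\}$. We put $\mathrm{wlfs}(x)=d(x,C)$ and $\mathrm{wfs}=\inf_C d_X$. For a closed manifold, $g=1$ near $X$, so $\mathrm{wfs}>0$. Also $C\ne\emptyset$, as we recall in Section 3.2.

We use two elementary facts.

* **(F1)** If $e$ is a unit vector and $\langle e,y-x\rangle\ge b$ for all $x\in\Pi(y)$, then $g(y)\ge b/d_X(y)$.
* **(F2)** If $X_n\to X$ in Hausdorff distance and $y_n\to y\notin X$, then $g_X(y)\le\liminf g_{X_n}(y_n)$.

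The second holds because limits of nearest points are nearest points.

**Definition 2.1** ([11]). A finite set $P\subset X$ is *$\varepsilon$-dense* w.r.t. a function $w$ if $d(x,P)\le\varepsilon w(x)$ for all $x\in X$. It is *$\varepsilon'$-sparse* if $|p-q|\ge\varepsilon' w(p)$ for all distinct $p,q\in P$. If both hold, it is *$(\varepsilon,\varepsilon')$-uniform*.

Our samples come from the following greedy construction, proved in Appendix A.

**Lemma 2.2.** *Let $0<\varepsilon\le\frac12$, and let $w:\mathbb R^k\to[0,\infty)$ be $1$-Lipschitz and positive on a nonempty compact set $Y$. There is a finite $\frac\varepsilon2$-sparse set $P\subset Y$ such that $d(x,P)\le\frac56\varepsilon w(x)$ whenever $d(x,Y)\le\frac\varepsilon8w(x)$.*

The main result of this section is the following.

**Theorem 2.3.** *For every $0<\varepsilon\le\frac12$ and $m\ge1$, there are connected closed surfaces $X_0,\dots,X_m\subset\mathbb R^3$ and a set $P$ of $O(\varepsilon^{-3}\log(m/\varepsilon))$ points such that:*

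1. *$X_j$ has genus $j$;*
2. *all the $X_j$ have the same critical set, which consists of three points;*
3. *$P$ is an $(\varepsilon,\frac\varepsilon2)$-uniform sample of every $X_j$ w.r.t. $\mathrm{wlfs}$.*

The first two claims are Propositions 2.4 and 2.5. The sample is constructed in Section 2.2.

### 2.1 Pleated surfaces

Write points of $\mathbb R^3$ as $(z,h)$, where $z\in\mathbb R^2$ has polar coordinates $(r,\theta)$. Fix a smooth function $\chi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Put $\delta=\varepsilon/16$. For $0\le j\le m$ and $0\le\theta\le2\pi$, define
$$\vartheta_j(\theta)=\theta+2\pi j\,\chi(\theta/\delta),\qquad b_j(r,\theta)=4\chi(r)\bigl(1-\chi(r-1)\bigr)\cos\vartheta_j(\theta)+5\chi(r-1).$$
These functions are smooth on $\mathbb R^2$ because $\chi$ vanishes to infinite order at $0$. They agree outside the sector $0<\theta<\delta$, satisfy $|b_j|\le5$, and equal $5$ for $r\ge2$.

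Let $f(h)=h^3-3h$, whose critical values are $\pm2$. There are absolute constants $A,a>0$ for which the following hold.

* **(a)** The origin is the only critical point of $b_j$ with $|b_j|\le2$.
* **(b)** $\|D^2b_j\|\le A(m/\delta)^2$.
* **(c)** $f'(h)^2+|\nabla b_j(z)|^2\ge a^2$ whenever $f(h)=b_j(z)$.

For (a), note that $\vartheta_j'\ge1$. A critical point with $0<r<1$ would need $\cos\vartheta_j=\sin\vartheta_j=0$. One with $r=1$ has value $\pm4$, and $\partial_rb_j>0$ for $1<r<2$.

Claim (b) follows from $\vartheta_j'=O(m/\delta)$, $\vartheta_j''=O(m/\delta^2)$, and the boundedness of $\chi(r)/r^2$ and $\chi'(r)/r$.

Claim (c) holds for $j=0$ by compactness, since $f$ and $b_0$ share no critical value and $b_0$ is constant for $r\ge2$. It follows for all $j$ because $b_j(r,\theta)=b_0(r,\vartheta_j(\theta))$ and $\vartheta'_j\ge1$.

Set $\Lambda=A'(m/\delta)^2$ for a sufficiently large absolute constant $A'$, and let
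$$q_j(z)=b_j(z/\Lambda),\qquad \Phi_j(z,h)=f(h)-q_j(z),\qquad \Sigma_j=\{\Phi_j=0\}.$$
By (b) and (c),
$$\|D^2q_j\|\le\frac{A}{A'\Lambda},\qquad |\nabla\Phi_j|\ge\frac a\Lambda\ \text{ on }\Sigma_j. \tag{1}$$
Thus $\Sigma_j$ is a smooth surface. It meets every vertical line and lies in the slab $|h|\le h_0$, where $f(h_0)=5$ and $h_0<\frac52$. Outside $Z=\{|z|\le2\Lambda,\ |h|\le h_0\}$ it coincides with the plane $h=h_0$.

We close it up with a flat-topped egg. Fix a smooth convex body $E\subset\{h\le0\}$, rotationally symmetric about the $h$-axis, that contains the cylinder $\{|z|\le5,\ -5\le h\le0\}$. Choose it so that it also contains a closed ball $B$ that misses the plane $h=0$, and so that $\partial E$ contains a neighborhood in $\partial B$ of the closed lower hemisphere. The function $d_{\partial E}$ is concave on $E$ and has a strict local maximum at the center of $B$. Hence this center is its only critical point.

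Let $S=\Lambda\,\partial E+(0,h_0)$, and let $o$ be its critical point. Define $X_j$ by replacing the disk $S\cap Z$ with $\Sigma_j\cap Z$. This is a closed surface, and it coincides with $\Sigma_j$ in the region $\{|z|<5\Lambda,\ |h-h_0|<5\Lambda\}$.

**Proposition 2.4.** *$X_j$ is connected and has genus $j$.*

*Proof.* Along a ray from the origin, $b_j$ moves monotonically from $0$ to $4\cos\vartheta_j$ and then increases to $5$. So $\{b_j\le2\}$ is star-shaped. The set $\{b_j\le-2\}$ retracts along rays onto the $j+1$ arcs $\{r=1,\ \cos\vartheta_j\le-\frac12\}$. Since $\pm2$ are regular values, the first set is a disk and the second consists of $j+1$ disks.

Cut $X_j$ along the curves in $Z$ where $h=\pm1$. The lower sheet projects homeomorphically onto $\{q_j\le2\}$, and the middle sheet onto $\{|q_j|\le2\}$. The remaining piece is a sphere with $j+1$ disks removed. All three pieces are connected, and the middle one is glued to the other two along circles. The Euler characteristic is $1-j+(1-j)=2-2j$. ∎

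**Proposition 2.5.** *The critical set of $X_j$ is $\{o,o_+,o_-\}$, where $o_\pm=(0,\pm\sqrt3/2)$.*

*Proof.* We drop the index $j$. The open ball of radius $\sqrt3/2$ about $o_+$ is $\{|z|^2<h(\sqrt3-h)\}$. Since $q$ and $\nabla q$ vanish at $0$, (1) gives, on this ball,
$$|q(z)|\le|z|^2<h(\sqrt3-h)\le|f(h)|.$$
So the ball misses $X$. Its two poles lie on $X$, so $o_+$ is critical. The same argument applies to $o_-$. The point $o$ is critical because the scaled copy of $B$ misses $Z$ when $\Lambda$ is large.

Conversely, let $y=(z,h)$ be critical, and let $B_y$ be the closed ball of radius $d_X(y)$ about $y$. If $B_y$ misses $Z$, then $y$ is critical for $S$, so $y=o$. Assume from now on that $B_y$ meets $Z$.

If $A'$ is large enough, then $d_X(y)<\Lambda$. Otherwise, take a sequence of counterexamples with $\Lambda\to\infty$ and scale them by $1/\Lambda$. The surfaces converge to $\partial E$ in Hausdorff distance, regardless of $j$ and $\delta$. The critical points lie in their convex hulls, so a subsequence converges. By (F2), the limit is a critical point of $\partial E$ whose ball meets the plane $h=0$. This contradicts the choice of $B$.

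Thus $B_y$ lies in the region where $X$ coincides with $\Sigma$. Since $y\in\operatorname{conv}\Pi(y)$, we have $|h|\le h_0$, and hence $d_X(y)\le 2h_0<5$. Write $y$ as a convex combination, with positive coefficients, of nearest points $x_i=(z_i,h_i)$. The function $\Phi$ has constant sign in the interior of $B_y$. Therefore
$$y-x_i=\pm\, d_X(y)\,\frac{\nabla\Phi(x_i)}{|\nabla\Phi(x_i)|} \tag{2}$$
with the same sign for all $i$. Taking horizontal components gives $\sum_i\lambda_i\nabla q(z_i)=0$ for some $\lambda_i>0$.

Let $M=\max_i|\nabla q(z_i)|$, attained at $i=1$. By (1) and (2), $|z-z_i|\le5\Lambda M/a$. Consequently,
$$|\nabla q(z_i)-\nabla q(z_1)|\le\frac{A}{A'\Lambda}\cdot\frac{10\Lambda M}{a}\le\frac M2 .$$
It follows that
$$0=\sum_i\lambda_i\langle\nabla q(z_i),\nabla q(z_1)\rangle\ge\frac{M^2}2\sum_i\lambda_i,$$
so $M=0$. Hence every $z_i$ equals $z$, and $\nabla q(z)=0$. There are at least two nearest points, so $f$ takes the value $q(z)$ at least twice. Thus $|q(z)|\le2$, and $z=0$ by (a). Finally, $h$ is the midpoint of two consecutive zeros of $f$, so $y=o_\pm$. ∎

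### 2.2 A common sample

*Proof of Theorem 2.3.* Let $w$ be the distance to $\{o,o_+,o_-\}$, and let $Y=\bigcap_jX_j$. The three critical points lie on the $h$-axis, so $w(z,h)\ge|z|$.

Consider $x=(z,h)\in X_j\setminus Y$. Then $x\in Z$, and $z$ lies in the sector $0<\theta<\delta$. Rotate $z$ to the point $z'$ on the ray $\theta=0$, so that $|z-z'|\le\delta|z|$. Every solution $h'$ of $f(h')=q_j(z')$ gives a point $(z',h')\in Y$.

We claim that some solution has $|h-h'|\le20\|\chi'\|_\infty|z|/\Lambda$. If $4\|\chi'\|_\infty|z|\ge\Lambda$, any solution works, since $|h-h'|<5$. Otherwise, $|q_j(z)|$ and $|q_j(z')|$ are at most $4\|\chi'\|_\infty|z|/\Lambda<1$. The three inverse branches of $f$ over $[-1,1]$ are $1$-Lipschitz, so we may take $h'$ on the branch of $h$.

For large $A'$, we conclude that $d(x,Y)\le2\delta|z|\le\frac\varepsilon8w(x)$. Lemma 2.2 now gives a set $P\subset Y$ that is uniform for every $X_j$.

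The points of $P$ with $s\le w<2s$ lie in three balls of radius $2s$ and are $\varepsilon s/2$-separated. So there are $O(\varepsilon^{-3})$ of them. On $Y$, the function $w$ ranges between $\sqrt3/2$ and $O(\Lambda)$. Summing over dyadic values of $s$ gives $|P|=O(\varepsilon^{-3}\log\Lambda)$. ∎

The exponential gap between genus and sample size is the largest possible. The proof of the following bound is in Appendix A.

**Proposition 2.6.** *If a connected closed manifold in $\mathbb R^k$ has a $\frac12$-dense sample of $N$ points w.r.t. $\mathrm{wlfs}$, then the sum of its Betti numbers is at most $2^{O(N)}$, with a constant depending only on $k$.*

## 3 Homology inference

We now modify $\mathrm{wlfs}$ so that inference becomes possible. Unless stated otherwise, $X$ is any compact set with $C\neq\emptyset$ and $\mathrm{wfs}>0$.

### 3.1 Slope feature size

The *weighted length* of a Lipschitz path $\gamma$ is $\ell(\gamma)=\int_\gamma g\,ds$. By Lieutier [14], every point outside $X$ is the start of a locally Lipschitz curve $y(t)$, $t\ge0$, satisfying $y'=y-c(y)$ almost everywhere. We call these curves *flow lines*. They are the trajectories of $\nabla$, with the speed multiplied by $d_X$.

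We will also use the function
$$\varphi(y)=\tfrac12\bigl(|y|^2-d_X(y)^2\bigr)=\max_{x\in X}\bigl(\langle x,y\rangle-\tfrac12|x|^2\bigr).$$
It is convex and Lipschitz. Every point of $\Pi(y)$ is a subgradient of $\varphi$ at $y$, and hence so is $c(y)$.

**Lemma 3.1.** *Along a path $\gamma$, the function $d_X$ changes by at most $\ell(\gamma)$. Along a piece $\gamma$ of a flow line, it increases by exactly $\ell(\gamma)$.*

*Proof.* Suppose that $\gamma$ and $d_X\circ\gamma$ are differentiable at $t$, and that $\gamma(t)\notin X$. The function $s\mapsto\varphi(\gamma(s))-\langle c(\gamma(t)),\gamma(s)\rangle$ has a minimum at $s=t$. Differentiating gives $(d_X\circ\gamma)'=\langle\nabla(\gamma),\gamma'\rangle$ at $t$. At points of $X$, we use instead that $g=1$ and that $d_X$ is $1$-Lipschitz. Both claims follow by integration. ∎

**Definition 3.2.** The *slope feature size* is
$$\mathrm{sfs}(y)=\inf\{\ell(\gamma):\gamma\text{ joins }y\text{ to }C\}.$$
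A function $\psi:\mathbb R^k\to[0,\infty)$ is *admissible* if

1. $\psi$ changes by at most $\ell(\gamma)$ along every path $\gamma$;
2. $\psi\le d_X$ on $C$;
3. $\psi>0$ on $X$.

Admissible functions are $1$-Lipschitz. For $0<\mu\le1$, put $C_\mu=\{g<\mu\}$. Then $\mathrm{lfs}=d(\cdot,C_1)$, and $d(\cdot,C_\mu)$ is the local version of the $\mu$-reach.

We need only the following facts about the lean feature size, taken with angle parameter $\pi/5$. Let $M_\theta$ be the set of points that see two of their nearest points at an angle of at least $2\theta$. For a sufficiently dense sample $P$ of a closed manifold of known dimension, $\mathrm{lnfs}$ is computable in polynomial time and satisfies
$$\mathrm{lnfs}\le2\,d(\cdot,M_{2\pi/9})\le2\,\mathrm{wlfs}\ \text{ on }X,\qquad \mathrm{lnfs}\ge c_2\,\mathrm{lfs}\ \text{ on }P, \tag{3}$$
for a constant $c_2>0$ [11, Section 2].

**Proposition 3.3.** *The function $\mathrm{sfs}$ is admissible, and every admissible function is at most $2\,\mathrm{sfs}$ on $X$. For $x\in X$ and $0<\mu\le1$,*
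$$\max\{\mathrm{wfs},\ \mu\,d(x,C_\mu)\}\le\mathrm{sfs}(x)\le\mathrm{wlfs}(x).$$
*In particular, $\mathrm{lfs}\le\mathrm{sfs}$ on $X$. Whenever (3) holds, also $\mathrm{lnfs}\le2\,d(\cdot,C_{2/5})\le5\,\mathrm{sfs}$ on $X$.*

*Proof.* Let $\gamma$ join $x\in X$ to $y\in C$. Lemma 3.1 gives $\ell(\gamma)\ge d_X(y)\ge\mathrm{wfs}$. So $\mathrm{sfs}\ge\mathrm{wfs}>0$ on $X$, and the other two conditions for admissibility are immediate. Any admissible $\psi$ satisfies $\psi(x)\le d_X(y)+\ell(\gamma)\le2\ell(\gamma)$. The upper bound by $\mathrm{wlfs}$ follows from $g\le1$.

Before $\gamma$ first meets the closure of $C_\mu$, it travels a distance of at least $d(x,C_\mu)$ with $g\ge\mu$. This gives the remaining lower bound.

Finally, if $y\notin X\cup M_{2\pi/9}$, the unit vectors from its nearest points to $y$ have pairwise inner products above $\cos(4\pi/9)>(2/5)^2$. Every convex combination of them then has norm above $2/5$. Thus $C_{2/5}\subset M_{2\pi/9}$, and (3) applies. ∎

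**Remark 3.4.** The gain can be unbounded. Take a smooth convex plane curve containing a segment. Replace a fixed part of the segment by the graph of $s\mapsto\eta\sin(s/\eta^2)$, tapered at its ends. Add a circle of radius $\eta$ outside the curve at distance $1$, and let $\eta\to0$.

Then $\mathrm{wfs}\le\eta$. Under each untapered crest, the point at height zero has two mirror-image nearest points with almost opposite normals, so its slope is $O(\eta)$. Hence, on the untapered part, $\mu\,d(\cdot,C_\mu)=O(\eta)$ uniformly in $\mu$. A sample that is dense for the maximum of all the lower bounds in Proposition 3.3 therefore needs $\Omega(1/\eta)$ points.

On the other hand, the normals pointing to one side of a graph have vertical components of one sign. So there is no critical point near the wavy part, and $d_X=\Omega(1)$ at every critical point except the center of the small circle. By Lemma 3.1, $\mathrm{sfs}=\Omega(1)$ on the large curve and $\mathrm{sfs}\ge\eta$ on the small circle. For any fixed density w.r.t. $\mathrm{sfs}$, $O(1)$ points suffice.

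### 3.2 Scaled offsets

We want to compare the offsets $W_\alpha=\{d_X<\alpha\psi\}$ for an admissible $\psi$. We control $\psi$ along flow lines, but it may vary quickly in nearby directions. We therefore prove a variant of Grove's isotopy lemma [12] that refers only to flow lines.

Call a bounded open neighborhood $W$ of $X$ *regular* if its closure misses $C$ and no flow line starting outside $W$ enters $W$.

**Proposition 3.5.** *For any nonempty compact set $X$, an inclusion $W\subset W'$ of regular neighborhoods is a homotopy equivalence.*

*Proof.* Along a flow line, $\frac12d_X^2$ increases at the rate $(d_Xg)^2$. By (F2), this rate has a positive lower bound on the compact set $\overline{W'}\setminus W$. So there is a time $T$ at which every flow line starting outside $W$ is outside $W'$.

Flow lines can merge, so we approximate them by an invertible flow. For $\eta>0$, mollify $\varphi$ to a smooth convex function $\varphi_\eta$ with bounded gradient and $|\varphi-\varphi_\eta|\le\eta$. The equation $z'=z-\nabla\varphi_\eta(z)$ defines a flow of diffeomorphisms $G_t$, $t\in\mathbb R$. Adding the subgradient inequalities for $\varphi$ at $y$ and for $\varphi_\eta$ at $z$ gives
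$$\langle\nabla\varphi_\eta(z)-c(y),\,y-z\rangle\le2\eta .$$
For a flow line $y(t)$ and $z(t)=G_t(y(0))$, it follows that $\frac12(|y-z|^2)'\le|y-z|^2+2\eta$. Therefore
$$|y(t)-z(t)|^2\le2\eta e^{2T}\qquad(0\le t\le T). \tag{4}$$

Let $D\subset W$ and $D'\subset W'$ be compact. For small $\eta$ and $0\le t\le T$, (4) shows that $G_t$ sends no point outside $W$ into $D$, and no point outside $W'$ into $D'$. It also shows that $G_T$ sends no point outside $W$ into $D'$. Equivalently,
$$G_{-t}(D)\subset W,\qquad G_{-t}(D')\subset W',\qquad G_{-T}(D')\subset W .$$
So every map of a disk into $W'$ with boundary in $W$ can be deformed, through such maps, into $W$. The inclusion is thus a weak homotopy equivalence. Both sets are open in $\mathbb R^k$, so Whitehead's theorem finishes the proof. ∎

The open offsets $X^r=\{d_X<r\}$ with $0<r<\mathrm{wfs}$ are regular. For a closed manifold they are therefore all homotopy equivalent to $X$. This also shows that a closed manifold has a critical point. Otherwise it would be homotopy equivalent to a large offset, which is star-shaped, although it has a fundamental class modulo $2$.

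**Proposition 3.6.** *If $\psi$ is admissible and $0<\alpha<1$, then $W_\alpha$ is regular.*

*Proof.* The set $W_\alpha$ is open and contains $X$. It is bounded because $\psi\le\max_X\psi+d_X$. Its closure misses $C$, since $\alpha\psi<d_X$ on $C$. Along a piece $\gamma$ of a flow line, $d_X-\alpha\psi$ increases by at least $(1-\alpha)\ell(\gamma)$, by Lemma 3.1. So no flow line enters $W_\alpha$. ∎

### 3.3 Interleaving with Rips complexes

Given a finite set $P$ with radii $r_p>0$, let $U_s$ be the union of the open balls $B(p,sr_p)$. Let $R^s(P)$ be the clique complex of the graph whose edges are the pairs with $|p-q|<s(r_p+r_q)$.

**Theorem 3.7.** *Let $\psi$ be admissible, and let $P\subset X$ be finite with $X\subset U_1$. Suppose that*
$$\tau\psi(p)\le r_p\le\lambda\tau\psi(p)\quad\text{for all }p\in P,$$
*where $\tau>0$, $\lambda\ge1$ and $20\lambda^2\tau<1$. Then, for all $i$ and $0<r<\mathrm{wfs}$,*
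$$\operatorname{im}\bigl(H_i(R^1(P))\to H_i(R^{5\lambda}(P))\bigr)\cong H_i(X^r).$$
*If $X$ is a closed manifold, this is $H_i(X)$.*

*Proof.* If $y\in B(p,sr_p)$, then $d_X(y)<s\lambda\tau\psi(p)$ and $\psi(y)>(1-s\lambda\tau)\psi(p)$. Hence $U_2\subset W_\alpha$ and $U_{10\lambda}\subset W_{\alpha'}$, where
$$\alpha=3\lambda\tau<\frac3{20},\qquad \alpha'=\frac{10\lambda^2\tau}{1-10\lambda^2\tau}<1 .$$

Conversely, let $y\in W_\alpha$, and choose $p$ so that $B(p,r_p)$ contains a point of $\Pi(y)$. Then
$$|y-p|<\alpha\psi(y)+r_p\le\alpha|y-p|+(3\lambda+1)r_p,$$
so $|y-p|<5\lambda r_p$. For small $r$ we thus have
$$X^r\subset U_1\subset U_2\subset W_\alpha\subset U_{5\lambda}\subset U_{10\lambda}\subset W_{\alpha'} .$$

The complex $R^s(P)$ contains the nerve of the balls forming $U_s$. It is contained in the nerve of those forming $U_{2s}$, because a vertex of smallest radius in a clique lies in all the doubled balls of that clique. For nested finite families of open convex sets, the nerve isomorphisms commute with inclusions ([9, Lemma 3.4] for equal balls, [3] in general). We obtain
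$$H_i(X^r)\to H_i(R^1(P))\to H_i(W_\alpha)\to H_i(R^{5\lambda}(P))\to H_i(W_{\alpha'}).$$
By Propositions 3.5 and 3.6, the first two maps compose to an isomorphism, and so do the last two. So the second map is onto and the third is injective, which proves the claim. ∎

Taking $\psi=\mathrm{wfs}$ or $\psi=\mathrm{lfs}$ recovers, up to constants, the two classical guarantees for noise-free samples. By Proposition 3.3, $\psi=\mathrm{sfs}$ is the best choice up to a factor of two.

For a uniform sample, the radii can be read from the data. Neither $\psi$ nor the dimension of $X$ has to be known.

**Theorem 3.8.** *Let $X$ be a closed manifold and $0<\varepsilon\le\frac1{1100}$. Let $P$ be an $(\varepsilon,\frac\varepsilon2)$-uniform sample w.r.t. $\mathrm{sfs}$, or w.r.t. any other admissible $\psi$. With the radii $r_p=3\,d(p,P\setminus\{p\})$,*
$$\operatorname{im}\bigl(H_i(R^1(P))\to H_i(R^{30}(P))\bigr)\cong H_i(X)\quad\text{for all }i.$$

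*Proof.* Put $a_p=\frac{\varepsilon}{1-\varepsilon}\psi(p)$. If $p$ is a sample point nearest to $x\in X$, then $|x-p|\le a_p$, since $\psi$ is $1$-Lipschitz. Sparsity gives $r_p\ge\frac32\varepsilon\psi(p)>a_p$, so $X\subset U_1$.

We claim that $d(p,P\setminus\{p\})\le3\varepsilon\psi(p)$. Suppose not. If $x\in X$ and $|x-p|\le\frac32a_p$, then a sample point nearest to $x$ lies within $3\varepsilon\psi(p)$ of $p$. It must be $p$ itself, so $|x-p|\le a_p$. Hence the part $X'$ of $X$ within distance $a_p$ of $p$ is a closed manifold, and the rest of $X$ is farther than $\frac32a_p$ from $p$.

Let $y$ be a critical point of $X'$, written as a convex combination $\sum\lambda_ix_i$ of its nearest points. Then
$$|y-p|^2+d_{X'}(y)^2=\sum_i\lambda_i|x_i-p|^2\le a_p^2 .$$
Thus $|y-p|+d_{X'}(y)\le\sqrt2\,a_p<\frac32a_p$, so $y$ is also critical for $X$, with $d_X(y)=d_{X'}(y)$. Admissibility gives $\psi(p)\le|y-p|+d_X(y)\le\sqrt2\,a_p<\psi(p)$, a contradiction.

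Theorem 3.7 now applies with $\tau=\frac32\varepsilon$ and $\lambda=6$. ∎

### 3.4 Computing the sparse sample

The level of $\mathrm{sfs}$ can be reached from data. We use the lean feature size to discard the critical points of $d_P$ caused by gaps in the sample, and then compute weighted distances on a grid. Step 5 is the decimation procedure of [11].

---
**Algorithm 1** SlopeTopo$(P)$, where $n=|P|$

1. Set $\rho=\frac15\min_P\mathrm{lnfs}$. Let $\tilde g=g_P$ where $d_P\ge\rho/100$, and $\tilde g=1$ elsewhere.
2. Divide a cube of side $4\operatorname{diam}P$, centered at a point of $P$, into $n^k$ equal closed cubical cells. Weight each grid edge by its length times the minimum of $\tilde g$ over the cells containing it.
3. At each grid vertex, let $u$ be the weighted graph distance to the edges of weight zero. Extend $u$ multilinearly to each cell, and to $\mathbb R^k$ by projecting onto the cube.
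4. Set $\psi=\max\{\rho,\ u/(2\sqrt k)\}$.
5. Starting from $Q=\emptyset$, repeatedly move a remaining point $q\in P$ with largest $\psi(q)$ to $Q$, and discard the remaining points within $\psi(q)/100$ of $q$.
6. With $r_q=\psi(q)/40$, return $Q$ and the ranks of $H_i(R^1(Q))\to H_i(R^5(Q))$ for $i<k$.
---

**Theorem 3.9.** *Let $X\subset\mathbb R^k$ be a closed manifold of known dimension. There is a $\delta_X>0$ such that, for every finite $P\subset X$ within Hausdorff distance $\delta_X$ of $X$, SlopeTopo returns the Betti numbers of $X$, and $Q$ is $\frac1{300\sqrt k}$-sparse w.r.t. $\mathrm{sfs}$. For fixed $k$, it takes polynomial time on a real RAM with root finding in bounded degree.*

The proof is given in Appendix A.

## 4 Optimality of the weight

The functions $\mathrm{sfs}$ and $\mathrm{wlfs}$ belong to one family. Let $\omega:[0,1]\to[0,1]$ be continuous and nondecreasing with $\omega(1)=1$, and put
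$$\sigma_\omega(y)=\inf\Bigl\{\int_\gamma\omega(g)\,ds:\gamma\text{ joins }y\text{ to }C\Bigr\}.$$
The weight $\omega(t)=t$ gives $\mathrm{sfs}$, and $\omega\equiv1$ gives $\mathrm{wlfs}$. One might hope to use an intermediate weight such as $\sqrt t$. The next theorem determines exactly which weights work.

**Theorem 4.1.**

1. *If $\omega(t)\le\kappa t$ for all $t$, and $\varepsilon\le\frac1{1100\kappa}$, then an $(\varepsilon,\frac\varepsilon2)$-uniform sample w.r.t. $\sigma_\omega$ determines the homology of a closed manifold.*
2. *If $\omega(t)/t$ is unbounded, then for every $0<\varepsilon\le\frac12$ there are closed $1$-manifolds $X_0,X_1\subset\mathbb R^3$, with two components and one component respectively, that have the same critical set and a common sample that is $(\varepsilon,\frac\varepsilon2)$-uniform for each w.r.t. its own $\sigma_\omega$.*

The first part is Theorem 3.8 for the admissible function $\sigma_\omega/\kappa$. For the second, we hide a quarter turn in a cable of four slowly diverging strands.

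Write points as $(t,z)\in\mathbb R\times\mathbb C$, and let $\chi$ be as in Section 2.1. For $j\in\{0,1\}$, set
$$\zeta_j(t)=\exp\bigl(\mu t+(1+\tfrac{j\pi}{2}\mathrm i)\,\chi(t/L)\bigr),\qquad \beta_j=\zeta_j'/\zeta_j .$$
Fix $L$ so large that $|\beta_j|,|\beta_j'|\le10^{-3}$ for all sufficiently small $\mu>0$. We also have $\operatorname{Re}\beta_j\ge\mu$ and $|\beta_j|\le2\operatorname{Re}\beta_j$.

The strands of $X_j$ are $t\mapsto(t,\mathrm i^l\zeta_j(t))$ for $|t|\le1/\mu$ and $l=0,1,2,3$. On them, $e^{-1}\le|z|\le e^2<8$. At each end, join strands $0,1$ of $X_0$ and strands $2,3$ of $X_0$ smoothly by disjoint arcs in $\{|t|\ge1/\mu,\ |z|\le8\}$. Use the same four arcs for $X_1$. At the right end these arcs join its strands $3,0$ and $1,2$. So $X_0$ has two components and $X_1$ has one. The two sets coincide outside $Z=\{0\le t\le L,\ |z|\le8\}$.

**Proposition 4.2.** *For small $\mu$ and either curve,*

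1. *$g(t,z)\ge\frac{|z|-8}{|z|+8}$ everywhere;*
2. *$g(t,z)\ge\mu/20$ in the slab $|t|\le\frac1{2\mu}$.*

*Proof.* The curve projects onto a segment of the $t$-axis, and each of its points is within distance $8$ of its projection. Let $y=(t,z)$ with $|z|>8$ be at distance $D\ge|z|$ from this segment. Then $d_X(y)\le D+8$. Apply (F1) with $b=D-8$, taking $e$ to be the direction from the nearest point of the segment to $y$. This proves the first claim.

For the second, we may now assume that $|z|\le16$ and that $y$ is not on the curve. Then $d_X(y)\le24$, so every nearest point $x=(t',z')$ is interior to a strand. The tangent there is $(1,\beta(t')z')$. Hence
$$t-t'=-\langle z-z',\beta(t')z'\rangle,\qquad |t-t'|\le8\,|\beta(t')|\,|z-z'| . \tag{5}$$
Since $|z-z'|\le24$ and $|\beta'|\le10^{-3}$, we get $|\beta(t)-\beta(t')|\le\frac15|\beta(t')|$. Therefore $|\beta(t')|\le\frac52\operatorname{Re}\beta(t)$.

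Consider the vector $V=(1,\beta(t)z)$, which does not depend on $x$. By (5),
$$
\begin{aligned}
\langle V,y-x\rangle&=\operatorname{Re}\beta(t)\,|z-z'|^2+\bigl\langle(\beta(t)-\beta(t'))z',\,z-z'\bigr\rangle\\
&\ge\bigl(\operatorname{Re}\beta(t)-0.064\,|\beta(t')|\bigr)\,|z-z'|^2\ \ge\ 0.8\,\mu\,d_X(y)^2 .
\end{aligned}
$$
As $|V|<1.1$, (F1) gives $g(y)\ge\mu\,d_X(y)/2$. This suffices when $d_X(y)\ge\frac1{10}$.

Distinct strands are more than $\frac12$ apart. So if $d_X(y)<\frac1{10}$, all nearest points lie on one strand. The squared distance from $y$ is strictly convex along that strand, because $24\,|\zeta''|<1$. The nearest point is then unique, and $g(y)=1$. ∎

*Proof of Theorem 4.1(2).* Write $g_j$ and $\sigma_j$ for the slope and the function $\sigma_\omega$ of $X_j$. If $y=(t,z)$ has no nearest point in $Z$ on either curve, then $g_0(y)=g_1(y)$. Otherwise the orthogonality relation (5) gives $|t|\le L+|z|+1$. In that case, by Proposition 4.2(1), both slopes tend to $1$ as $|y|\to\infty$, uniformly in $\mu$.

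Since $\omega$ is continuous at $1$, there is thus a closed ball $B_R\supset Z$ about the origin, with $R$ independent of $\mu$, that has the following property. Outside $B_R$, the slopes $g_0,g_1$ have the same zeros, and $\omega(g_0),\omega(g_1)$ are within a factor $1.05$ of each other.

As $\omega(t)/t$ is unbounded near $0$, we can choose an arbitrarily small $\mu$ with
$$\Gamma:=\omega(\mu/20)\Bigl(\frac1{2\mu}-R\Bigr)\ge\frac{40R}{\varepsilon}.$$
By Proposition 4.2(2), the slab contains no critical point of either curve. It contains $B_R$, so the two critical sets coincide. Moreover, every path from $B_R$ to the critical set costs at least $\Gamma$ for either curve.

Take any path to the critical set. If it meets $B_R$, replace the part between its first and last visits by a segment, which costs at most $2R\le\Gamma/20$. Whether or not it meets $B_R$, the cost of the resulting path for one curve is at most $1.1$ times the cost of the original path for the other. Hence the $1$-Lipschitz function $w=\max\{\sigma_0,\sigma_1\}$ satisfies $\sigma_j\le w\le1.1\,\sigma_j$.

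Let $Y=X_0\cap X_1$, which contains the point $(0,1)\in Z$. A point $x\in X_j\setminus Y$ lies in $B_R$, so $d(x,Y)\le2R\le\frac\varepsilon8\Gamma\le\frac\varepsilon8w(x)$. Lemma 2.2 provides the required sample, since $\frac56\cdot1.1<1$. ∎

## 5 Discussion

The two constructions hide topology in different ways. In Theorem 2.3, it is concentrated at two degenerate critical points. In Theorem 4.1, the curves agree near every empty ball centered at a critical point, and only the connections between these places differ. In both cases the missing information is carried along regions of small slope, which is where $\mathrm{sfs}$ keeps the sample fine. Neither construction contradicts the theorems of [11], whose proofs use the stronger bound in (3) involving $M_\theta$.

**Extensions.** We have not optimized the constants, and we leave two questions open.

**Density alone.** Theorem 3.7 needs radii comparable to an admissible function, and Theorem 3.8 obtains them from uniformity. We do not know whether homology is determined by a cover by balls whose radii are only known to be *at most* a small multiple of $\mathrm{sfs}$.

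**Efficiency.** The running time of SlopeTopo is exponential in the ambient dimension, and the input density that it requires depends on $X$. The algorithm of [11] has a running time polynomial in the ambient dimension and accepts input that is adaptive to $\mathrm{lfs}$. It would be useful to approach $\mathrm{sfs}$ with a structure as light as the lean set.

## A Deferred proofs

**Proof of Lemma 2.2.** Take a maximal set $P\subset Y$ such that $|p-q|\ge\frac\varepsilon2\max\{w(p),w(q)\}$ for distinct $p,q\in P$. It is finite by compactness. By maximality, each $x'\in Y$ has a $p\in P$ with $|x'-p|\le\frac\varepsilon2(w(x')+|x'-p|)$. Hence $d(x',P)\le\frac23\varepsilon w(x')$.

If $|x-x'|\le\frac\varepsilon8w(x)$, then $w(x')\le\frac{17}{16}w(x)$. Therefore $d(x,P)\le(\frac18+\frac{17}{24})\varepsilon w(x)=\frac56\varepsilon w(x)$. ∎

**Proof of Proposition 2.6.** Let $w=\mathrm{wlfs}$. The $N$ closed sets $X_p=\{x\in X:|x-p|\le\frac12w(x)\}$ cover $X$, so their intersection graph is connected. On $X_p$ we have $\frac23w(p)\le w\le2w(p)$. Since $\min_Xw=\mathrm{wfs}$, it follows that $w\le3^N\mathrm{wfs}$ on $X$.

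Let $Q\subset X$ be a maximal set with pairwise distances at least $\mathrm{wfs}/30$. Packing in each $X_p$ gives $|Q|\le N(31\cdot3^N)^k$. Apply Theorem 3.7 to $Q$ with $\psi=\mathrm{wfs}$, $\tau=\frac1{30}$ and $\lambda=1$. The sum of the Betti numbers is then at most the number of simplices of $R^1(Q)$. Each vertex has fewer than $5^k$ neighbors, so this number is at most $2^{5^k}|Q|$. ∎

**Proof of Theorem 3.9.** All statements below are for $P$ sufficiently close to $X$.

*Correctness.* By (3), $\rho_0\le\rho\le\mathrm{wfs}(X)/2$ for some $\rho_0>0$ depending only on $X$. By (F2) and compactness, $d_P$ has no critical value in $[\rho_0/100,\ 0.9\,\mathrm{wfs}(X)]$.

Let $K=\{d_P\le\rho/100\}$. Outside $K$ we have $d_K=d_P-\rho/100$ and $g_K=g_P$. Thus $\mathrm{wfs}(K)\ge\rho$ and $\tilde g\le g_K$. Consider the inclusions
$$X^{\rho/8}\subset K^{\rho/4}\subset X^{\rho/2}\subset K^{3\rho/4}.$$
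By Proposition 3.5, any two consecutive inclusions compose to a homotopy equivalence. So the middle one induces an isomorphism, and the small offsets of $K$ have the homology of $X$, over every field. In particular they are not contractible. Hence $K$ has a critical point, and step 3 finds an edge of weight zero.

We check that $\psi$ is admissible for $K$. On a cell, each partial derivative of $u$ is a convex combination of difference quotients along edges of that cell. Hence $|\nabla u|\le\sqrt k\min_{\text{cell}}\tilde g$ there. It follows that $u/(2\sqrt k)$ is $\frac12$-Lipschitz on $\mathbb R^k$, and that its pointwise Lipschitz constant is at most $g_K$ in the interior of the cube. All other points are at distance at least $2\operatorname{diam}P$ from the center of the cube, so $g_K\ge\cos(\pi/6)>\frac12$ there by (F1). This proves condition 1 of Definition 3.2. Condition 2 holds because $\rho\le\mathrm{wfs}(K)$ and $u$ vanishes on every cell containing a critical point of $K$. Condition 3 holds because $\psi\ge\rho$.

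Every point of $K$ is within $\rho/100+\psi(q)/100<r_q$ of some $q\in Q$. Theorem 3.7, applied to $K$ with $\tau=\frac1{40}$ and $\lambda=1$, shows that the returned ranks are correct.

*Sparsity.* Step 5 makes $Q$ $\frac1{100}$-sparse w.r.t. $\psi$, so it suffices to prove that $u\ge\frac23\mathrm{sfs}$ on $P$. By compactness, this follows once we show that
$$\liminf_\nu u_\nu(p_\nu)\ge\mathrm{sfs}(x)\qquad\text{whenever } P_\nu\to X \text{ and } P_\nu\ni p_\nu\to x. \tag{6}$$

If $y_\nu\to y$, then $\liminf\tilde g_\nu(y_\nu)\ge g_X(y)$. For $y\notin X$ this follows from (F2), and for $y\in X$ we eventually have $\tilde g_\nu(y_\nu)=1$. The mesh of the grid tends to zero, since $|P_\nu|\to\infty$. So the same inequality holds for the weight per unit length of any grid edge through $y_\nu$.

Fix $0<\eta<\mathrm{wfs}(X)$. By compactness, for large $\nu$ these weights per unit length have a uniform positive lower bound at points whose distance from $C$ is at least $\eta$. Take a shortest grid path from a vertex of the cell of $p_\nu$ to an edge of weight zero. Its cost is $u_\nu(p_\nu)+o(1)$, and it must come within $\eta$ of $C$. Stop it when it first does so.

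Pass to a subsequence realizing the lower limit in (6), which we may assume is finite. The stopped paths then have bounded Euclidean length. Parametrized with constant speed on $[0,1]$, they subconverge uniformly to a path $\gamma$ from $x$ to a point within $\eta$ of $C$. The speed of $\gamma$ is at most the lower limit of their lengths. Fatou's lemma gives
$$\liminf_\nu u_\nu(p_\nu)\ge\ell(\gamma)\ge\mathrm{sfs}(x)-\eta .$$
Letting $\eta\to0$ proves (6).

*Running time.* By Carathéodory's theorem, $g_P(y)$ is the minimum of $d(y,\operatorname{conv}T)/d_P(y)$ over sets $T$ of at most $k+1$ points of $P$ nearest to $y$. For each cell and each $T\subset P$ of that size, minimizing this quantity subject to $d_P(y)\ge\rho/100$ and $T\subset\Pi(y)$ is a semialgebraic problem. It has $O(k)$ variables and $O(n+k)$ constraints of bounded degree, so it takes polynomial time for fixed $k$. The remaining steps are the computation of $\mathrm{lnfs}$, a shortest path computation, the decimation, and linear algebra on $(k+1)$-skeleta. ∎
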